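# Semidefinite Convex Hulls of Bounded Polynomial Covering Sets with Generic Right-Hand Side: Degree Three Is the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the largest degree for which polynomial covering sets over a box, with a generic right-hand side, always have semidefinite representable convex hulls. We first develop a convexification tool for cubic inequalities that needs no strict curvature. It shows that, for every polynomial $p$ of degree at most three and every polytope $P$, the convex hull of $\{x\in P\mid p(x)\ge r\}$ is semidefinite representable for all but finitely many $r$. No exception is needed for the envelopes of $p$ over $P$, or for covering sets over the orthant defined by cubic forms with positive coefficients. We then show that the degree cannot be raised. Every nonempty compact convex semialgebraic set is a linear image of a face of the hull of a multilinear covering set of degree four. An explicit quartic covering set in 15 non-negative variables has a hull that is not semidefinite representable for any $r>0$. We give no bound on the size of the cubic representations.

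## 1 Introduction and Motivation

Global optimization algorithms obtain their bounds from convex relaxations. Tawarmalani, Richard and Chung [16] showed that much can be gained by convexifying a constraint $p(x)\ge r$ together with its right-hand side, instead of overestimating $p$. Their main application is to *polynomial covering sets*

$$S=\{x\in D\mid p(x)\ge r\},\tag{1}$$

where $p$ has non-negative coefficients, $r>0$, and $D$ is the non-negative orthant or a box inside it. For example, the hull of $x_1x_2+x_3\ge r$ over the orthant is given by $\sqrt{x_1x_2/r}+x_3/r\ge1$. Theorem 3.3 of [16] gives the hull over the orthant when the monomials of $p$ share no variables. For overlapping monomials that theorem gives an outer approximation, as does Theorem 3.7 of [16] for bounded bilinear sets.

We ask how far such outer approximations can be replaced by exact formulations. We allow any finite number of new variables and any linear matrix inequalities.

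Degree two is settled. Santana and Dey [12] proved that the hull of one quadratic equation over a polytope is second-order cone representable. In higher degree, Helton and Nie [8] give semidefinite representations under positive curvature or sum-of-squares concavity hypotheses. Scheiderer showed that every convex semialgebraic set in the plane has such a representation [14], and that this fails in high dimension [15]. Ahmadi and Zhang [1] used the fact that the convexity region of a cubic is a spectrahedron to find local minima of cubics by semidefinite programming.

These results do not cover general cubic covering sets. Consider

$$p(x)=(x_1+\dots+x_n)^3-\tfrac12(x_2^3+\dots+x_n^3).$$

For every $r>0$, the point $(r^{1/3},0,\dots,0)$ is extreme in $\operatorname{conv}(S)$ over the orthant, and all curvatures of the level surface vanish there. A generic right-hand side therefore does not provide positive curvature. Nor is it enough to consider the region where $p$ is concave: $x_1x_2x_3\ge r$ defines a convex subset of the orthant, although $x_1x_2x_3$ is nowhere locally concave.

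In this paper, we show that every cubic inequality over a polytope nevertheless has a semidefinite representable hull, except possibly for finitely many right-hand sides. To our knowledge, this is the first such result for arbitrary cubics in arbitrary dimension. In degree four, representability can fail for a whole interval of right-hand sides, even for multilinear covering sets over the unit hypercube. The cubic result is the harder half. The quartic examples combine an elementary construction with a theorem of Bodirsky, Kummer and Thom [5].

In Section 2, we develop the convexification tool, apply it over polytopes, and show that polyhedrality of the domain cannot be dropped. In Section 3, we specialize to covering sets and construct the quartic examples. We conclude in Section 4 with the cases that remain open.

## 2 Convexification of Cubic Inequalities

A set is *semidefinite representable* (SDR) if it is a linear image of the solution set of a linear matrix inequality with real coefficients. We use the following known facts.

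* **(F1)** Affine images, finite intersections and Minkowski sums of SDR sets are SDR. Polyhedra, Euclidean balls, and upper-level sets over the orthant of monomials with non-negative integer exponents are SDR [3].
* **(F2)** The convex hull of a finite union of SDR sets is SDR; see [8] for bounded sets and [11] in general.
* **(F3)** The cone of $5\times5$ copositive matrices is not SDR [5], whereas the dual cone of an SDR set is SDR [6]. Hence no set whose conic hull is $\mathrm{CP}_5=\operatorname{cone}\{xx^T\mid x\in\mathbb R^5_+\}$ is SDR.

For a polynomial $p$, write $g=\nabla p$ and $H=\nabla^2p$. We call $x\in\mathbb R^n$ a *convex point* of $p$ if $p(x)=0$ and $v^TH(x)v\le0$ for all $v$ orthogonal to $g(x)$.

**Theorem 2.1.** *Let $p$ be a real polynomial in $n$ variables. Assume that:*

*(A1) $p$ has degree at most three,*

*(A2) $p$ and its partial derivatives have no common zero in $\mathbb C^n$.*

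*Then, for every convex point $x^0$ of $p$, there exist $\varepsilon>0$ and an SDR set $K\subseteq\{x\mid p(x)\ge0\}$ that contains all convex points of $p$ within distance $\varepsilon$ of $x^0$.*

Before proving the theorem, we explain the role of the assumptions. For each nearby infeasible point $y$, we construct a linear cut that removes $y$. We then show that its slack at the nearby convex points is a sum of squares from one finite-dimensional space of functions, independent of $y$. Such certificates are the standard route to semidefinite representations [7, 8, 9, 15]. Assumption (A1) yields a certificate with denominators, and (A2) removes them. This last step is in the spirit of the Archimedean local-global principle of [13], although we do not use that result.

We need some notation for the certificates. Let $X,Y\subseteq\mathbb R^n$ be bounded sets containing $x^0$. Let $X_\varepsilon,Y_\varepsilon$ be their intersections with the closed ball of radius $\varepsilon$ about $x^0$. A *kernel* is a function on $X\times Y$ that is a finite sum

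$$f(x,y)=\sum_i\phi_i(x)\psi_i(y),$$

where the $\phi_i$ and $\psi_i$ are arbitrary bounded real functions. Kernels form a commutative ring $\mathcal A$.

Let $\|f\|_\varepsilon$ be the infimum of $\sum_i\sup_{X_\varepsilon}|\phi_i|\,\sup_{Y_\varepsilon}|\psi_i|$ over all representations of $f$. This quantity is subadditive, submultiplicative and non-decreasing in $\varepsilon$. Therefore

$$\mathcal M=\{f\in\mathcal A\mid \|f\|_\varepsilon\to0\text{ as }\varepsilon\to0\}$$

is an ideal. We write $f\succeq f'$ if, for some $\varepsilon>0$, the difference $f-f'$ agrees on $X_\varepsilon\times Y_\varepsilon$ with a finite sum of squares of kernels. Such relations can be added and multiplied by non-negative constants. For a vector $\zeta$ of kernels, $(\zeta)$ is the ideal generated by its entries, and $|\zeta|^2=\sum_i\zeta_i^2$.

**Lemma 2.2.** *(a) If $f\in(\zeta)^2$, then $C|\zeta|^2\pm f\succeq0$ for some $C\ge1$.*

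*(b) If $f\in\mathcal M(\zeta)^2$, then $c|\zeta|^2\pm f\succeq0$ for every $c>0$.*

*Proof.* If $|\phi|\le s$ and $|\psi|\le t$, then

$$st\pm\phi\psi=\tfrac12(s+\phi)(t\pm\psi)+\tfrac12(s-\phi)(t\mp\psi).$$

Each factor on the right is the square of a bounded function of $x$ alone or of $y$ alone. Hence $\|h\|_\varepsilon<c$ implies $c\pm h\succeq0$, and then

$$c(\zeta_i^2+\zeta_j^2)+2h\zeta_i\zeta_j=\tfrac12(c+h)(\zeta_i+\zeta_j)^2+\tfrac12(c-h)(\zeta_i-\zeta_j)^2\succeq0.$$

Write $\pm f=\sum_{i,j}2h_{ij}\zeta_i\zeta_j$ and add these relations with a common $c$. This gives (a). In (b), the $h_{ij}$ can be taken in $\mathcal M$, so any $c>0$ is admissible. □

*Proof of Theorem 2.1.* By (A2), $g$ does not vanish on some closed ball $B$ centered at $x^0$. On $B$, define the continuous functions

$$\Pi=I-\frac{gg^T}{|g|^2},\qquad N=-\Pi H\Pi,\qquad m=\frac{Hg}{|g|^2}-\frac{g^THg}{2|g|^4}\,g.$$

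Then $Ng=0$ and

$$H=gm^T+mg^T-N.\tag{2}$$

Let $X$ be the set of convex points in $B$, and let $Y=\{y\in B\mid p(y)\le0\}$. For $x\in X$, the matrix $N(x)$ is positive semidefinite, and we put $U=N(x)^{1/2}$. For $y\in Y$, put

$$\delta=-p(y)\ge0,\qquad\eta=-\lambda_{\min}(N(y))\ge0,\qquad R=(N(y)+\eta I)^{1/2}.$$

If $\eta>0$, let $v=v(y)$ be a unit eigenvector of $N(y)$ with eigenvalue $-\eta$. Otherwise let $v=0$. In both cases,

$$g(y)\cdot v=0,\qquad Rv=0,\qquad v^TH(y)v=\eta.\tag{3}$$

Define the following kernels and vectors of kernels:

$$d=x-y,\qquad a=-g(x)\cdot d,\qquad b=g(y)\cdot d,$$

$$\alpha=m(x)\cdot d,\qquad\beta=m(y)\cdot d,\qquad w=\Pi(y)g(x),$$

$$\gamma_0=(Ud,\,Rd,\,\sqrt\delta),\qquad\gamma=(\gamma_0,\,Uv,\,\sqrt\eta),\qquad\zeta=(\gamma,\,a,\,b,\,w).$$

Let $J=(\zeta)$.

We first check that $J\subseteq\mathcal M$ and $\alpha,\beta\in\mathcal M$. The entries of $d=(x-x^0)-(y-x^0)$ lie in $\mathcal M$. Hence so do $a,b,\alpha,\beta$ and the entries of $Ud$, $Rd$ and $w=\Pi(y)(g(x)-g(y))$. The functions $\sqrt\delta$ and $\sqrt\eta$ tend to zero as $y\to x^0$. Finally,

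$$Uv=(U(x)-U(x^0))v+U(x^0)v,$$

where $U$ is continuous and $|U(x^0)v|^2\le v^T(N(x^0)-N(y))v\to0$ as $y\to x^0$.

Next, we use (A1). The polynomial $\varphi(t)=p(y+td)$ has degree at most three, with

$$\varphi(0)=-\delta,\qquad\varphi(1)=0,\qquad\varphi'(0)=b,\qquad\varphi'(1)=-a.$$

Its coefficients are therefore linear combinations of $\delta,a,b$. In particular, $\varphi''(0)=6\delta-4b+2a$ and $\varphi''(1)=-6\delta+2b-4a$. By (2),

$$H(y)d=\beta g(y)+b\,m(y)-R^2d+\eta d,\qquad H(x)d=\alpha g(x)-a\,m(x)-U^2d.\tag{4}$$

Comparing with $\varphi''(0)=d^TH(y)d$ and $\varphi''(1)=d^TH(x)d$ gives

$$\begin{aligned}(4+2\beta)b-2a&=|Rd|^2+6\delta-\eta|d|^2,\\(4-2\alpha)a-2b&=|Ud|^2-6\delta.\end{aligned}\tag{5}$$

Since $H$ is affine, $2g(x)-2g(y)=H(x)d+H(y)d$. Thus

$$(2-\alpha)g(x)-(2+\beta)g(y)=b\,m(y)-a\,m(x)-U^2d-R^2d+\eta d.\tag{6}$$

**Claim 1:** *$\alpha$ and $\beta$ are nilpotent modulo $J$.*

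We compute in the polynomial ring $(\mathcal A/J)[t]$, where $\varphi(t)=0$. Let $\theta=g(x)\cdot g(y)/|g(y)|^2\in\mathcal A$, so that $g(x)=\theta g(y)+w$. Modulo $J$, we have $g(x)=\theta g(y)$ and, by (4), $H(y)d=\beta g(y)$. Since $g$ has degree at most two,

$$g(y+td)=g(y)+tH(y)d+t^2\big(g(x)-g(y)-H(y)d\big)=\chi(t)\,g(y),$$

where $\chi(t)=1+\beta t+(\theta-1-\beta)t^2$.

By (A2) and Hilbert's Nullstellensatz, $1=h_0p+h\cdot g$ for a polynomial $h_0$ and a polynomial vector $h$. Taking real parts, we may assume that their coefficients are real. Substituting $y+td$ gives

$$1=\chi(t)\,\big(h(y+td)\cdot g(y)\big)\quad\text{in }(\mathcal A/J)[t].$$

The non-constant coefficients of an invertible polynomial over a commutative ring are nilpotent [2, Chapter 1, Exercise 2]. Hence $\beta$ and $\theta-1$ are nilpotent modulo $J$. The inner product of (6) with $g(y)/|g(y)|^2$ gives $(2-\alpha)\theta=2+\beta$ modulo $J$. So $\alpha$ is nilpotent as well, which proves Claim 1.

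**Claim 2:** *The kernels $a$, $b$ and $g(x)\cdot v$ belong to $J^2$, and $J=(\gamma)+J^2$.*

By Claim 1, $\alpha$ and $\beta$ are also nilpotent modulo $J^2$. Therefore $2-\alpha$ and $(4+2\beta)(4-2\alpha)-4$ are invertible modulo $J^2$, each being a nonzero constant plus a nilpotent. The second of these is the determinant of (5) as a linear system in $(b,a)$. The right-hand sides of (5) lie in $J^2$, so $a,b\in J^2$.

Put $\mu=m(x)\cdot v$. By (3), the inner product of (6) with $v$ reads

$$(2-\alpha)\,g(x)\cdot v=b\,m(y)\cdot v-a\mu-Ud\cdot Uv+\eta\,d\cdot v.\tag{7}$$

Its right-hand side lies in $J^2$, so $g(x)\cdot v\in J^2$.

Finally, applying $\Pi(y)$ to (6) shows that the entries of $(2-\alpha)w$ lie in $(\gamma)+J^2$. Hence so do those of $w$. This proves Claim 2.

**Claim 3:** *If $f\in\mathcal MJ^2$, then $c|\gamma|^2+f\succeq0$ for every $c>0$.*

By Claim 2, $|\zeta|^2\in J^2=(\gamma)^2+J^3\subseteq(\gamma)^2+\mathcal MJ^2$. Lemma 2.2 gives $C|\gamma|^2+\frac12|\zeta|^2\succeq|\zeta|^2$ for some $C\ge1$. That is, $2C|\gamma|^2\succeq|\zeta|^2$. Using Lemma 2.2(b) again,

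$$c|\gamma|^2+f\succeq\frac c{2C}|\zeta|^2+f\succeq0.$$

**Claim 4:** *For some constant $\kappa>0$, the kernel*

$$\ell_y(x)=g(y)\cdot(x-y)-\frac\delta2+\kappa\Big(\frac\eta2-v^TH(x)v\Big)\tag{8}$$

*satisfies $\ell\succeq0$.*

Write $\equiv$ for congruence modulo $\mathcal MJ^2$. By Claim 2, the kernels $\alpha a$, $\beta b$ and $\alpha\,g(x)\cdot v$ are congruent to zero. So are $\eta|d|^2$ and $\eta\,d\cdot v$. Solving (5) gives

$$b\equiv\delta+\tfrac13|Rd|^2+\tfrac16|Ud|^2,\qquad a\equiv-\delta+\tfrac16|Rd|^2+\tfrac13|Ud|^2.\tag{9}$$

By (7) and (9), $2g(x)\cdot v\equiv-Ud\cdot Uv+f_0$ with $f_0\in(\gamma_0)^2$. Using (2), we obtain

$$-v^TH(x)v=|Uv|^2-2\mu\,g(x)\cdot v\equiv\tfrac12|Uv|^2+\tfrac12|Uv+\mu Ud|^2+f_1,\tag{10}$$

where $f_1=-\mu f_0-\frac12\mu^2|Ud|^2\in(\gamma_0)^2$.

By Lemma 2.2(a), choose $C_1\ge1$ with $C_1|\gamma_0|^2+f_1\succeq0$, and set $\kappa=1/(12C_1)$. Substituting (9) and (10) into (8), we find $f\in\mathcal MJ^2$ such that

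$$\ell\succeq\Big(\frac16-\kappa C_1\Big)|\gamma_0|^2+\frac\kappa2\big(\eta+|Uv|^2\big)+f\succeq\frac\kappa2|\gamma|^2+f.$$

Claim 4 now follows from Claim 3.

We now construct $K$. By Claim 4, there exist $\varepsilon>0$, a finite vector of functions $\phi(x)$, and finitely many vectors $\psi_j(y)$ such that

$$\ell_y(x)=\sum_j\big(\psi_j(y)\cdot\phi(x)\big)^2\qquad\text{on }X_\varepsilon\times Y_\varepsilon.$$

By adding entries, we may assume that $\phi=(1,x_1,\dots,x_n,\dots)$, indexed from zero. Let $\mathcal L$ be the affine hull of the matrices $\phi(x)\phi(x)^T$ with $x\in X_\varepsilon$. Write $\pi(W)=(W_{01},\dots,W_{0n})$, and define

$$K=\big\{\pi(W)\ \big|\ W\in\mathcal L,\ W\text{ positive semidefinite},\ \pi(W)\in B,\ |\pi(W)-x^0|\le\varepsilon\big\}.$$

This set is SDR and contains $X_\varepsilon$. We may take $\varepsilon$ smaller than the radius of $B$, so that $X_\varepsilon$ contains every convex point within distance $\varepsilon$ of $x^0$.

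For fixed $y\in Y_\varepsilon$, formula (8) defines an affine function $\ell_y$ on $\mathbb R^n$, because $H$ is affine. The identity

$$\ell_y(\pi(W))=\sum_j\psi_j(y)^TW\psi_j(y)$$

is affine in $W$ and holds at the matrices that generate $\mathcal L$. It therefore holds on $\mathcal L$, and $\ell_y\ge0$ on $K$.

Suppose that some $y\in K$ has $p(y)<0$. Then $y\in Y_\varepsilon$ and $\delta>0$. By (3), $\ell_y(y)=-(\delta+\kappa\eta)/2<0$, a contradiction. □

To pass to convex hulls, we sort the extreme points by the face of the polytope that contains them, as in [12].

**Definition 2.3.** *For an affine subspace $V\subseteq\mathbb R^n$ of positive dimension, write $p|_V$ in affine coordinates. Let $\operatorname{crit}(p,V)$ be the set of values it takes at the complex zeros of its gradient. A real number $r$ is* exceptional *for $p$ and a polytope $P$ if some face $F$ of positive dimension, possibly $P$ itself, meets $\{p=r\}$ and satisfies $r\in\operatorname{crit}(p,\operatorname{aff}F)$.*

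A complex polynomial is constant on each of the finitely many irreducible components of its critical locus. Hence only finitely many numbers are exceptional.

**Theorem 2.4.** *Let $p$ have degree at most three and let $P$ be a polytope. If $r$ is not exceptional, then the convex hull of $S=\{x\in P\mid p(x)\ge r\}$ is SDR.*

*Proof.* Since $S$ is compact, $\operatorname{conv}(S)$ is the convex hull of its extreme points, and these lie in $S$. Let $x$ be an extreme point that is not a vertex of $P$. Let $F$ be the face containing $x$ in its relative interior, and write $q_F=(p-r)|_{\operatorname{aff}F}$ in affine coordinates.

If $q_F(x)>0$, then $S$ contains a neighborhood of $x$ in $F$, which is impossible. So $q_F(x)=0$. If some $v$ orthogonal to $\nabla q_F(x)$ had $v^T\nabla^2q_F(x)v>0$, then $x\pm tv\in S$ for small $t$, which is also impossible. Thus $x$ is a convex point of $q_F$.

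Now consider any face $F$ of positive dimension that meets $\{p=r\}$. Since $r$ is not exceptional, $q_F$ satisfies (A2). Its convex points in $F$ form a compact set, because the matrix $N$ of (2) is continuous on $\{q_F=0\}$. By Theorem 2.1, they are covered by finitely many SDR sets $K_{F,j}\subseteq\{q_F\ge0\}$.

The sets $K_{F,j}\cap F$ and the feasible vertices of $P$ form a finite family of SDR subsets of $S$. Together they contain every extreme point of $\operatorname{conv}(S)$. The result follows from (F2). □

**Corollary 2.5.** *Let $p$ have degree at most three and let $P$ be a polytope.*

*(a) If $r$ is not exceptional, then $\operatorname{conv}\{x\in P\mid p(x)=r\}$ is SDR.*

*(b) The set $\operatorname{conv}\{(x,p(x))\mid x\in P\}$ is SDR. Hence so are the epigraph of the convex envelope and the hypograph of the concave envelope of $p$ over $P$.*

*Proof.* (a) The hull in question is contained in the hulls of $P\cap\{p\ge r\}$ and $P\cap\{p\le r\}$, both of which are SDR by Theorem 2.4. A standard argument shows that it equals their intersection. A point of $P$ outside it lies in an open half-space $O$ that misses $P\cap\{p=r\}$. The function $p-r$ has constant sign on the convex set $O\cap P$. So $O$ misses one of the two sets, and therefore its hull.

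(b) Apply (a) to the equation $p(x)-t=0$ over $P\times[t_0,t_1]$, where $t_0<\min_Pp$ and $t_1>\max_Pp$. Faces on which $t$ is fixed contain no solution. On the other faces, the derivative in $t$ is $-1$, so there are no critical points. □

The next example shows that Theorem 2.4 fails if one convex quadratic constraint is added to the polytope. It uses Nesterov's device for encoding quartic problems by cubic forms on a sphere [10].

**Example 2.6.** Let $x\in\mathbb R^5$, let $Z$ be a symmetric $5\times5$ matrix with Frobenius norm $\|Z\|$, and let $2<r<3$. With non-negativity understood entrywise, consider

$$S=\big\{(x,Z,t)\ge0\ \big|\ t\le1,\ \ |x|^2+\|Z\|^2\le3,\ \ x^TZx+t\ge r\big\}.$$

On $S$, we have $x^TZx\le\|Z\|\,|x|^2\le\|Z\|(3-\|Z\|^2)\le2$. Equality holds throughout exactly when $|x|^2=2$ and $Z=xx^T/2$. Thus $t\ge r-2$ is valid, and the face of $\operatorname{conv}(S)$ that it defines projects onto $\operatorname{conv}\{uu^T\mid u\ge0,\ |u|=1\}$. By (F1) and (F3), $\operatorname{conv}(S)$ is not SDR for any $r\in(2,3)$. □

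## 3 Convex Hulls of Polynomial Covering Sets

In this section, we return to the sets (1). Over a box, Theorem 2.4 applies directly. Over the orthant, we need $p$ to be *coercive*, meaning that $p(x)\to\infty$ as $|x|\to\infty$ in $\mathbb R^n_+$.

A polynomial with non-negative coefficients is coercive if it contains a pure power of each variable. If these powers have degree at least two, then a linear term may also be subtracted, as in Theorem 3.3 of [16].

**Proposition 3.1.** *Let $S=\{x\in\mathbb R^n_+\mid p(x)\ge r\}$.*

*(a) If $p$ is coercive and has degree at most three, then $\operatorname{conv}(S)$ is SDR for all but finitely many $r$. If $p$ is also homogeneous, this holds for every $r>0$.*

*(b) Suppose that $p=\sum_ip_i(z_i)$, where the $z_i$ partition the variables and the $p_i$ have non-negative coefficients. Assume that each $p_i$ is a non-constant monomial of any degree or a coercive form of degree at most three. Then $\operatorname{conv}(S)$ is SDR for every $r>0$.*

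*Proof.* (a) Choose $u>0$ such that $p(x)>r$ whenever $x\ge0$ and $\max_jx_j\ge u$. Then

$$\operatorname{conv}(S)=\operatorname{conv}\big(S\cap[0,u]^n\big)+\mathbb R^n_+.\tag{11}$$

Indeed, truncating the coordinates of a point of $S$ at $u$ gives a point of $S$. Conversely, if $x\in S$ and $0\ne e\ge0$, then $x+te\in S$ for large $t$, so $x+e\in\operatorname{conv}(S)$.

A face of $[0,u]^n$ that meets $\{p=r\}$ fixes no coordinate at $u$. Its affine hull is therefore a coordinate subspace $V$. So Theorem 2.4 applies whenever $r$ avoids the finitely many finite sets $\operatorname{crit}(p,V)$, which do not depend on $u$. If $p$ is homogeneous, Euler's identity gives $\operatorname{crit}(p,V)\subseteq\{0\}$.

(b) We use the convex extension argument of [16, Theorem 2.14]. Let $S_i$ consist of the points of $S$ that vanish outside the $i$th group. Given $z\in S$, put $\lambda_i=p_i(z_i)/p(z)$. If $\lambda_i>0$, then $p_i(z_i/\lambda_i)\ge p_i(z_i)/\lambda_i\ge r$. Hence $z$ dominates a convex combination of points of the $S_i$. Since $S+\mathbb R^n_+=S$,

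$$\operatorname{conv}(S)=\operatorname{conv}\Big(\bigcup_iS_i\Big)+\mathbb R^n_+.$$

Each $\operatorname{conv}(S_i)$ is SDR by (a) or (F1), and (F2) completes the proof. □

In degree four, overlapping monomials can encode any compact convex semialgebraic set.

**Theorem 3.2.** *Let $C$ be a nonempty compact convex semialgebraic set, and let $k\ge4$. There is a form $p$ of degree $k$, with all coefficients positive, such that $C$ is a linear image of an exposed face of $\operatorname{conv}\{x\in D\mid p(x)\ge r\}$ in both of the following cases:*

*(i) $D$ is the non-negative orthant and $r>0$,*

*(ii) $D$ is the unit hypercube and $0<r\le1$.*

*The same holds for a multilinear form of degree $k$ with non-negative coefficients.*

*Proof.* We first describe $C$ by quadratic equations on a simplex. A closed semialgebraic set can be written as a finite union $C=\bigcup_i\{z\mid f_{ij}(z)\ge0\ \forall j\}$ with finitely many polynomials $f_{ij}$ [4, Theorem 2.7.2]. For large $M$, the set $C$ is the projection of

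$$\Big\{(z,s)\ \Big|\ |z_l|\le M,\ \ 0\le s_{ij}\le M,\ \ \prod_i\sum_j\big(f_{ij}(z)-s_{ij}\big)^2=0\Big\}.$$

Introduce a bounded variable for each monomial up to the degree of this equation, defining it as the product of two earlier variables. After rescaling, $C$ is an affine image of a subset of a cube $[0,1]^\nu$ defined by equations of degree at most two.

Let $n=2\nu$, $\sigma(x)=\sum_ix_i$ and $\Delta=\{x\in\mathbb R^n_+\mid\sigma(x)=1\}$. The map $u\mapsto(u,\mathbf 1-u)/\nu$ identifies the cube with the subset of $\Delta$ given by $x_i+x_{\nu+i}=1/\nu$ for $i\le\nu$. Homogenizing with $\sigma$, we find that $C$ is a linear image of

$$T=\{x\in\Delta\mid q_1(x)=\dots=q_L(x)=0\},$$

where the $q_j$ are quadratic forms.

Now set

$$p=\sigma^{k-4}\Big(\sigma^4-\tau\sum_jq_j^2\Big).$$

All coefficients of $\sigma^k$ are positive, so the same is true of $p$ for small $\tau>0$.

Let $\rho=r^{1/k}$. On the orthant, $p\le\sigma^k$. Hence $\sigma\ge\rho$ is valid for the covering set, and the feasible points with $\sigma=\rho$ are exactly those of $\rho T$. In case (ii), these points lie in the hypercube. The face defined by $\sigma\ge\rho$ is therefore $\rho\operatorname{conv}(T)$, and $C$ is a linear image of it.

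To obtain a multilinear form, replace each $x_i$ by $k$ variables $z_{i1},\dots,z_{ik}$. In each monomial of $p$, replace $x_i^j$ by $e_j(z_{i1},\dots,z_{ik})/\binom kj$, where $e_j$ is the $j$th elementary symmetric polynomial. Call the result $\tilde p$, and let $\bar z_i$ be the average of the $i$th group.

By Maclaurin's inequality, $\tilde p(z)\le p(\bar z)$ for $z\ge0$, with equality when each group is constant. So, in both cases, the linear map $z\mapsto\bar z$ sends the covering set of $\tilde p$ onto that of $p$. It sends the face defined by $\sigma(\bar z)\ge\rho$ onto $\rho\operatorname{conv}(T)$. □

**Example 3.3.** Let the variables be the 15 distinct entries of a symmetric $5\times5$ matrix $Z\ge0$. Put $\sigma=\sum_{i,j}Z_{ij}$ and

$$p(Z)=\sigma^4-(\operatorname{tr}Z^2)^2+\operatorname{tr}Z^4.$$

This form has non-negative integer coefficients, because $\sigma^2-\operatorname{tr}Z^2$ does.

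If $\lambda_1,\dots,\lambda_5$ are the eigenvalues of $Z$, then $\sigma^4-p=\sum_{i\ne j}\lambda_i^2\lambda_j^2$. This is non-negative, and it vanishes exactly when $Z$ has rank at most one. Hence $\sigma\ge r^{1/4}$ is valid for $\{Z\ge0\mid p(Z)\ge r\}$, and it defines the face

$$\operatorname{conv}\{xx^T\mid x\ge0,\ \sigma(xx^T)=r^{1/4}\}$$

of the hull. The conic hull of this face is $\mathrm{CP}_5$. By (F1) and (F3), the hull of the covering set is not SDR for any $r>0$. The same holds over the unit hypercube for $0<r\le1$. The last step of the preceding proof gives a multilinear example in 60 variables. □

Combining the two directions gives the threshold.

**Corollary 3.4.** *Let $k\ge1$. The following statement holds if and only if $k\le3$: for every polynomial $p$ of degree $k$ with non-negative coefficients and every bounded box $D\subseteq\mathbb R^n_+$, the set $\operatorname{conv}\{x\in D\mid p(x)\ge r\}$ is SDR for all but finitely many $r$.*

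*Proof.* For $k\le3$, apply Theorem 2.4. For $k\ge4$, apply Theorem 3.2(ii) to $C=\{Z\in\mathrm{CP}_5\mid\operatorname{tr}Z=1\}$. By (F1) and (F3), the hull is not SDR for any $r\in(0,1]$. □

## 4 Conclusions

We showed that, over a box and for all but finitely many right-hand sides, outer approximations of polynomial covering sets can always be replaced by exact semidefinite formulations precisely when the degree is at most three. The positive result holds for any cubic over any polytope. It fails for an interval of right-hand sides if the degree is raised by one, or if one convex quadratic constraint is added.

Several questions about cubics remain open. We do not know whether the hull is SDR at the exceptional right-hand sides, or over the orthant for every non-coercive cubic covering polynomial. We also do not know whether second-order cones suffice. Finally, our proof uses a compactness argument and gives no bound on the size of the formulation.
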